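# Multiroute Maximum Flow in Strongly Polynomial Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G=(V,A,u)$ be a directed network with a source $s$, a destination $t$ and finite nonnegative real capacities, and let $m$ be a positive integer. The multiroute maximum flow problem ($m$-MFP) asks for a largest flow that can be sent along systems of $m$ arc-disjoint $s$-$t$ paths. The known Newton-type algorithms use up to $m$ maximum flow computations, for a strongly polynomial bound of $O(m|V||A|)$. We give a deterministic strongly polynomial algorithm that finds the optimal value and an optimal arc-flow in $|A|^{1+o(1)}$ arithmetic operations, uniformly in $m$. We also give a selection rule under which the augmenting-path algorithm of Du and Chandrasekaran makes $O(m|V||A|)$ augmentations. This answers their question about strongly polynomial termination for $m>2$.

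**Keywords** multiroute flow, parametric flow, strongly polynomial algorithm, contraction, augmenting path

## 1 Introduction

**The Problem:** A message sent along each of $m$ arc-disjoint paths survives any $m-1$ arc failures. The multiroute maximum flow problem measures how much traffic a network can carry with this protection.

**Definition 1.1** *Let $G=(V,A,u)$ be a directed network with $u\in R_+^{A}$ and distinct vertices $s,t$.*

(1) *An **$m$-route** is a system of $m$ arc-disjoint $s$-$t$ paths.*

(2) *An **$m$-route path-flow** gives nonnegative weights to $m$-routes so that each arc $a$ carries total weight at most $u_a$. Its value is the sum of the weights.*

(3) *An **$m$-route arc-flow** of value $\lambda$ is an ordinary $s$-$t$ flow $f$ of value $m\lambda$ such that*
$$0\le f_a\le\min\{u_a,\lambda\}\qquad\forall a\in A. \tag{1}$$

Kishimoto [16] proves that the two kinds of flow attain the same values. Du and Kabadi [10] convert an arc-flow into a path-flow in $O(|A|^2)$ time. We take $m$-MFP to be the problem of finding an arc-flow of maximum value $\lambda^*$. We assume that $G$ is weakly connected, and that $m\le|A|$, since $\lambda^*=0$ for larger $m$.

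Running times count additions, subtractions, multiplications, divisions and comparisons at unit cost. Strong polynomiality also requires that all numbers have polynomial encoding length when the input is rational.

**Previous Work:** Kishimoto [16] and Aggarwal and Orlin [2] solve $m$-MFP with at most $m$ maximum flow computations. Du and Chandrasekaran [9, Theorem 2.3] obtain the same count by Newton's method, and show that both earlier algorithms are variants of it. With the maximum flow algorithms of King, Rao and Tarjan [15] and Orlin [18], these methods take $O(m|V||A|)$ time. We know of no better published strongly polynomial bound for general networks. Dadush et al. [7] speed up the maximum flow subroutine on structured networks, and Karczmarz and Pilarski [14] study it in parallel. The parametric technique of Gallo, Grigoriadis and Tarjan [12] does not apply directly, because $\lambda$ occurs in (1) on every arc.

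For integer capacities at most $U$, the binary search of [2] and the maximum flow algorithms of [4, 6] give the weakly polynomial bound $|A|^{1+o(1)}\log^{O(1)}(2U)$.

Du and Chandrasekaran also introduce an augmenting-path algorithm, AUG. They implement it in strongly polynomial time for $m=2$ and leave the case $m>2$ open.

**New Results:** Our main result removes both the factor $m$ and the factor $|V|$, up to a subpolynomial term.

**Theorem 1.2** *A deterministic strongly polynomial algorithm finds an optimal $m$-route arc-flow and its value in $|A|^{1+o(1)}$ time. The $o(1)$ term depends on neither $m$ nor $u$.*

The case $m=1$ is the ordinary maximum flow problem. For general $m$, even a linear-time maximum flow subroutine would give only $O(m|A|)$ through the iteration bound of [9]. We instead determine the parameter during a single flow computation. Our second result answers the question of [9].

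**Theorem 1.3** *For every $m$, algorithm AUG with the selection rule of Section 4 finds an optimal arc-flow after at most $6m|V||A|$ augmentations. Each takes $O(m(|A|+|V|\log|V|))$ time, and the algorithm is strongly polynomial.*

Several ingredients come from earlier work. Contracting arcs of large flow, and charging work to the components that matter at the current scale, follow Orlin [18] and Dadush et al. [7]. Decreasing a barrier along approximate minimum-ratio cycles is due to Chen et al. [6]. Chen et al. [5] combine this with contraction to maintain strong components, and we use two of their data structures. Our barrier and arc lengths resemble those of Liu [17]. We add a way to move a flow along any combination of two changing supply vectors, and a Newton-like choice of the combination that never underestimates $\lambda^*$.

Section 2 reduces $m$-MFP to a transshipment problem and states the data structures. Section 3 solves that problem. Section 4 proves Theorem 1.3, and Section 5 concludes. Three proofs are deferred to the appendices.

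## 2 Parametric Transshipment

### 2.1 The Reduction

Let $H=(W,E)$ be a weakly connected acyclic digraph. For $x\in R^E$, let $(Bx)_v$ be the outflow minus the inflow at $v$. For a vector $d$ we write $d(S)=\sum_{v\in S}d_v$. Call $d\in R^W$ *routable* if $d=Bx$ for some $x\ge0$.

A set $S\subseteq W$ is *closed* if no arc leaves it. If $\mathrm{in}(S)$ denotes the arcs entering a closed set $S$, then
$$(Bx)(S)=-x(\mathrm{in}(S)). \tag{2}$$
By the max-flow-min-cut theorem, a zero-sum vector $d$ is routable if and only if $d(S)\le0$ for all closed $S$.

**Theorem 2.1** *Let $H$ be as above, let $c\in R^W$ and $b\in Z^W$ have sum zero, and let $N\ge\max\{|W|,|E|,\|b\|_1\}$. Suppose there is a largest $\lambda^*$ for which $d(\lambda)=c+\lambda b$ is routable. Then $\lambda^*$, and a vector $x\ge0$ with $Bx=d(\lambda^*)$, can be found deterministically in strongly polynomial time $N^{1+o(1)}$.*

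**Proof of Theorem 1.2 from Theorem 2.1:** Replace each arc $a$ of $G$ by two arcs in series, with capacities $u_a$ and $\lambda$. Put supply $m\lambda$ at $s$ and $-m\lambda$ at $t$.

Next replace each arc $(i,j)$, of capacity $\kappa$, by a new vertex $w$ and uncapacitated arcs $(w,i)$ and $(w,j)$. Add supply $\kappa$ at $w$ and $-\kappa$ at $i$. A flow $f$ on $(i,j)$ corresponds to $f$ on $(w,j)$ and $\kappa-f$ on $(w,i)$.

The resulting graph is acyclic and weakly connected. Its supply vector has the form $c+\lambda b$, with $b$ integral and $\|b\|_1=2|A|+2m$. It is routable exactly when an $m$-route arc-flow of value $\lambda$ exists. These values form a closed bounded interval containing $0$, so Theorem 2.1 applies with $N=O(|A|)$. $\square$

From now on $N$ is larger than a suitable constant, and $d^*=d(\lambda^*)$. By the maximality of $\lambda^*$, there is a closed set $S^*$ with
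$$d^*(S^*)=0,\qquad b(S^*)\ge1. \tag{3}$$

### 2.2 Two Data Structures

Each arc will have a *length* $\ell_e\in[N^{-4},N^4]$, which is a multiple of $N^{-4}$, and a *gain* $g_e\in\{0,\ell_e\}$. For $z\in R^E$ of arbitrary signs and a zero-sum vector $d$, let
$$\mathrm{cost}(z)=\sum_e\ell_e|z_e|,\qquad \mathrm{opt}(d)=\min\{\mathrm{cost}(z):Bz=d\}.$$
Path decomposition gives
$$\tfrac12N^{-4}\|d\|_1\le\mathrm{opt}(d)\le N^5\|d\|_1. \tag{4}$$

Both structures below are deterministic. Each stores an implicit flow, initially zero, and executes $n\le N^2$ operations in $(N+n)N^{o(1)}$ time. Each has an operation UPDATE$(e)$, which returns the stored flow on $e$ and installs new values of $\ell_e$ and $g_e$. The *drift* of $e$ is $\ell_e$ times the absolute change in its stored flow since its last update, or since the start.

**Theorem 2.2** *(Chen et al. [5, Definition 3.7 and Theorem 3.8]; see also [17, Theorem 4]) There is $\gamma=N^{o(1)}$ with the following property. For $\eta,\varepsilon\in(0,1)$ with $1/\eta,1/\varepsilon\le N^{o(1)}$, there is a structure, the **solver**, whose operation CYCLE does one of two things:*

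(i) *it certifies that $g\cdot z\le\eta\,\mathrm{cost}(z)$ for every circulation $z$; or*

(ii) *it adds to the stored flow a circulation $z$ with $g\cdot z\ge(\eta/\gamma)\,\mathrm{cost}(z)$ and $N^{-o(1)}\le\mathrm{cost}(z)\le\varepsilon$, and reports a set of arcs to be updated, which includes all arcs of drift above $\varepsilon$.*

*The amortized number of arcs reported per call is $N^{o(1)}$.*

The interface in [5] lists updates only for arcs that have just been reported. Its implementation consists of a fully dynamic minimum-ratio cycle structure, which accepts an update of any arc, and dynamic trees, from which the flow on any arc can be read. It can therefore report any prescribed arc on request, and we use it in this form.

**Theorem 2.3** *There is $\Gamma=N^{o(1)}$ such that, for every $\varepsilon\in(0,1)$, there are a number $\sigma\in[\varepsilon N^{-o(1)},\varepsilon]$ and a structure, the **router**, with the following properties.*

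*Given a $W\times2$ matrix $D$ with zero column sums, it maintains implicitly an $E\times2$ matrix $Z$ with $BZ=D$. It maintains explicitly a set of flagged arcs, the linear form $\alpha\mapsto g\cdot Z\alpha$, and a sum $\nu$ of $N^{o(1)}$ absolute values of linear forms, such that*
$$\mathrm{cost}(Z\alpha)\le\nu(\alpha)\le\Gamma\,\mathrm{opt}(D\alpha)\qquad\forall\alpha\in R^2. \tag{5}$$
*UPDATE$(e)$ clears the flag of $e$, and any operation may raise new flags. The other operations are:*

(i) *TRANSFER, which adds a vector to one row of $D$ and subtracts it from another;*

(ii) *PUSH$(\alpha)$, which adds $Z\alpha$ to the stored flow, and is allowed when $\nu(\alpha)\le\sigma$ and no arc is flagged.*

*No drift ever exceeds $\varepsilon$. At most $n/2+N^{1+o(1)}$ of the first $n$ operations are updates of flagged arcs.*

**Proof:** See Appendix A. $\square$

## 3 Contraction-Based Algorithm

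The algorithm accumulates flows that meet supplies $d(\lambda)$ with $\lambda\ge\lambda^*$. By (2) and (3), such flows cannot build up on $\mathrm{in}(S^*)$. An arc on which much flow has accumulated can therefore be contracted without destroying $S^*$. We continue until the contracted supplies determine $\lambda^*$.

### 3.1 Main Algorithm

Set $\eta=1/(24\Gamma)$ and $\varepsilon=\eta/(16\gamma)$. Let $x$ be the all-ones vector plus the flows stored in the solver and the router.

Every arc starts *live* and may later become *free*. The *components* are the connected components of the undirected graph of free arcs on $W$. Each has a representative vertex. For $d\in R^W$, let $[d]$ have entry $d(C)$ at the representative of each component $C$, and zero elsewhere.

For a component with $b(C)\ne0$, put $\lambda_C=-c(C)/b(C)$. Define the *spread* as
$$\max\Big\{\max_{b(C)=0}|c(C)|,\ \ \max_{b(C)\ne0}\lambda_C-\min_{b(C)\ne0}\lambda_C\Big\},$$
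where an empty maximum is zero. Since $b$ is integral,
$$\|[d(\lambda)]\|_1\ge\text{spread}\qquad\forall\lambda\in R. \tag{6}$$

To *start a phase*, let $\Delta$ be the spread and let $\hat\lambda$ be a median of the numbers $\lambda_C$. Both stay fixed during the phase. Call a component $C$ *active* if either

- $b(C)=0$ and $|c(C)|\ge N^{-12}\Delta$, or
- $b(C)\ne0$ and $|\lambda_C-\hat\lambda|\ge N^{-12}\Delta$.

Form a vector $p$ from $[d(\hat\lambda)]/\Delta$ by rounding the entries of active components to multiples of $N^{-12}$ and setting the others to zero. Then adjust the entry of one representative so that $p$ has sum zero. Before this adjustment, the error at $C$ is at most $N^{-12}\max\{1,|b(C)|\}$. Hence
$$[d(\hat\lambda)]/\Delta=p+r,\qquad\|r\|_1\le N^{-10}. \tag{7}$$
Use transfers to give the router the matrix $D$ with columns $p$ and $[b]$.

Let $h(y)=1/y+1/y^2$. To *refresh* an arc $e$, update it in both structures as follows.

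- If $e$ is live and $x_e<N^3$, let $\ell_e=g_e$ be $h(x_e)$ rounded up to a multiple of $N^{-4}$.
- Otherwise $e$ becomes or stays free, with $\ell_e=N^{-4}$ and $g_e=0$. If two components merge, combine their rows of $D$ by one transfer. This preserves (7).

Finally, call $\alpha\in R^2$ *good* if $g\cdot Z\alpha\ge\nu(\alpha)/(4\Gamma)$.

**Algorithm CONTRACT**

**Input:** $H$, $b$ and $c$ as in Theorem 2.1.

**Output:** $\lambda^*$.

**Step 0.** (Initialization) Let $\ell_e=g_e=2$ for all $e$, let $D$ have columns $0$ and $b$, and let $\Delta=+\infty$. Go to Step 3.

**Step 1.** While some flagged or reported arc awaits an update, refresh it.

**Step 2.** Call CYCLE. If it adds a circulation, go to Step 1.

**Step 3.** If the spread is zero, output the common value of the $\lambda_C$ and stop. If the spread is less than $\Delta/2$, start a phase and go to Step 1.

**Step 4.** If $(0,1)$ is good, let $\alpha=(0,1)$. Otherwise let $\alpha=(1,\mu)$, where $\mu$ is the largest number for which this vector is good. Scale $\alpha$ by a positive factor so that $\nu(\alpha)=\sigma$, call PUSH$(\alpha)$, and go to Step 1. ■

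### 3.2 Correctness and Complexity

The next three lemmas are proved together by induction over the execution. In particular, Lemma 3.3 shows that $S^*$ remains a union of components, so some component always has $b(C)\ne0$. An *augmentation* is a push or the addition of a circulation.

**Lemma 3.1** *Every live arc has $x_e>0$ and $N^{-3}\le\ell_e\le N^4$. The number of augmentations is $N^{1+o(1)}$, and hence at most $N^2$.*

**Proof:** Let $e$ be live, and let $\bar x_e$ be its value at its last refresh, or $1$ if there was none. The drift of $e$ is at most $\varepsilon$ in the router and at most $2\varepsilon$ in the solver. Therefore
$$|x_e-\bar x_e|\le3\varepsilon/\ell_e\le3\varepsilon\bar x_e.$$
So $0<x_e\le2N^3$. Also $h(\bar x_e)\ge N^{-3}$, so the relative rounding error in $\ell_e$ is at most $1/N\le\varepsilon$. It follows that $|h(x_e)-\ell_e|\le8\varepsilon\ell_e$. These bounds hold along the whole segment of each augmentation.

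Consider
$$\Phi=\sum_{e\text{ live}}\Big(\frac1{x_e}+\ln\frac{2N^3}{x_e}\Big).$$
Its terms are nonnegative, so freeing an arc does not increase it. Its partial derivatives are $-h(x_e)$. An augmentation by $z$ thus decreases $\Phi$ by at least $g\cdot z-8\varepsilon\,\mathrm{cost}(z)$.

Both kinds of augmentation satisfy $g\cdot z\ge16\varepsilon\,\mathrm{cost}(z)$ and $g\cdot z\ge N^{-o(1)}$. Each therefore decreases $\Phi$ by at least $N^{-o(1)}$. Initially $\Phi=O(N\log N)$, which bounds their number. Finally, $1/x_e\le\Phi\le N^2/2$ gives $\ell_e\le N^4$. $\square$

**Lemma 3.2** (i) *Whenever Step 3 is reached, the graph obtained by contracting the components has no directed cycle or loop of live arcs.*

(ii) *Whenever Step 4 is reached, the vector $\alpha^*=(1,\mu^*)$ with $\mu^*=(\lambda^*-\hat\lambda)/\Delta$ is good. Step 4 is well defined, and the vector it pushes satisfies $0\le\alpha_1\le N^4$ and $\alpha_2\ge\mu^*\alpha_1$.*

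**Proof:** A simple directed path of live arcs in the contracted graph lifts to a path in $H$ between representatives, using at most $N$ free arcs in either direction. These free arcs have total length at most $N^{-3}$, which is no more than the length of one live arc. The gain of the lifted path is therefore at least half its cost. The same holds for cycles and loops.

Part (i) now follows from the certificate obtained in Step 2. At the first visit to Step 3, it holds because $H$ is acyclic.

For (ii), take a nonnegative flow meeting $d^*/\Delta$, decompose it into paths in the contracted graph, and lift them. This gives $z^*$ with
$$Bz^*=[d^*]/\Delta,\qquad g\cdot z^*\ge\tfrac12\mathrm{cost}(z^*).$$
The spread is at least $\Delta/2$, so (4) and (6) give $\mathrm{cost}(z^*)\ge N^{-4}/4$. On the other hand, $\mathrm{opt}(r)\le N^{-5}$. Subtracting a cheapest flow for $r$, we obtain $z'$ with
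$$Bz'=D\alpha^*,\qquad g\cdot z'\ge\tfrac13\mathrm{cost}(z').$$
By (5), $\nu(\alpha^*)\le\Gamma\,\mathrm{cost}(z')$. Apply the certificate of Step 2 to the circulation $z'-Z\alpha^*$:
$$g\cdot Z\alpha^*\ge\big(\tfrac13-\eta(1+\Gamma)\big)\mathrm{cost}(z')\ge\tfrac14\mathrm{cost}(z')\ge\frac{\nu(\alpha^*)}{4\Gamma}.$$
Thus $\alpha^*$ is good.

If $(0,1)$ is not good, the concave piecewise linear function $g\cdot Z(1,\mu)-\nu(1,\mu)/(4\Gamma)$ tends to $-\infty$ as $\mu\to+\infty$. So a largest good $\mu$ exists, it is at least $\mu^*$, and it can be found in $N^{o(1)}$ time.

By (4)-(7), $\nu(1,\mu)\ge N^{-4}/5$ for every $\mu$. Also $\nu(0,1)>0$, because $[b]\ne0$. The scaling is therefore possible, and $\alpha_1\le5N^4\sigma\le N^4$. $\square$

For an arc $e$ that becomes free, let $\Delta(e)$ be the value of $\Delta$ at that time.

**Lemma 3.3** *No arc entering $S^*$ becomes free. If a free arc $e$ enters a closed set $S$, then $-d^*(S)\ge N^{-6}\Delta(e)$.*

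**Proof:** A circulation does not change $Bx$. A push changes it by
$$D\alpha=\frac{\alpha_1}{\Delta}[d^*]+(\alpha_2-\mu^*\alpha_1)[b]-\alpha_1r.$$
Let $T$ and $\beta$ be the sums of $\alpha_1/\Delta$ and of $\alpha_2-\mu^*\alpha_1$ over all pushes so far. Since $\Delta$ only decreases, Lemmas 3.1 and 3.2 give $\beta\ge0$ and $0\le T\le N^6/\Delta$. The terms $\alpha_1r$ have total $1$-norm at most $N^6N^{-10}\le1$.

Let $S$ be closed, and suppose all arcs entering it are still live. Then $S$ has been a union of components throughout, and (2) gives
$$0\le x(\mathrm{in}(S))\le N+1-Td^*(S)-\beta b(S). \tag{8}$$
For $S=S^*$ the right side is at most $N+1-\beta$. So no arc entering $S^*$ reaches $N^3$, and $\beta\le N+1$ at all times.

For general $S$, consider the first time an entering arc is freed. Then (8) gives $N^3\le(N+1)^2-Td^*(S)$. Hence $-d^*(S)\ge1/T\ge N^{-6}\Delta$. Arcs freed later have no larger value of $\Delta(e)$. $\square$

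**Lemma 3.4** *At the start of each phase, $\|[d^*]\|_1\le N^3\Delta$. The number of active components, summed over all phases, is $O(N\log N)$.*

**Proof:** At the start of a phase, $\|[d(\hat\lambda)]\|_1\le2N\Delta$ by the definition of the spread. Since $S^*$ is a union of components, (3) gives
$$|\hat\lambda-\lambda^*|\le|d(\hat\lambda)(S^*)|\le2N\Delta.$$
Thus $\|[d^*]\|_1\le2N\Delta+2N^2\Delta\le N^3\Delta$.

Call a component *visible* if $|d^*(C)|\ge N^{-12}\Delta/2$. Active components with $b(C)=0$ are visible. For the others, $|d^*(C)|\ge|\lambda_C-\lambda^*|$, and there are two cases.

- If $|\hat\lambda-\lambda^*|\le N^{-12}\Delta/2$, every active component is visible.
- Otherwise, since $\hat\lambda$ is a median, at least half of all components with $b(C)\ne0$ are visible.

In both cases there are at most twice as many active components as visible ones.

A fixed set $C$ can be a visible component at the start of a phase only if
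$$N^{-3}|d^*(C)|\le\Delta\le2N^{12}|d^*(C)|.$$
Since $\Delta$ at least halves between phases, this happens $O(\log N)$ times. Fewer than $2N$ sets ever occur as components. $\square$

**Theorem 3.5** *Algorithm CONTRACT outputs $\lambda^*$ in $N^{1+o(1)}$ time, and $[d^*]=0$ when it stops.*

**Proof:** If the spread is zero and $\lambda$ is the output, then $[d(\lambda)]=0$. Hence $d(\lambda)(S^*)=0$, and $\lambda=\lambda^*$ by (3).

The spread changes only at merges, so there are at most $N$ phases. Keep the components with $b(C)=0$ in a balanced search tree ordered by $|c(C)|$, and the others in one ordered by $\lambda_C$. The spread, the median and each active component can then be found in $O(\log N)$ time. Each rounding takes $O(\log N)$ comparisons.

By Lemmas 3.1 and 3.4, there are $N^{1+o(1)}$ pushes, transfers, calls of CYCLE and reported arcs. All remaining router operations are updates of flagged arcs. By Theorem 2.3, the number $n$ of router operations always satisfies $n\le n/2+N^{1+o(1)}$. Both structures therefore execute $N^{1+o(1)}$ operations. $\square$

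### 3.3 Recovering the Flow

The numbers $\Delta(e)$ determine the entries of one feasible flow up to a polynomial factor. This is enough to construct a feasible flow exactly.

**Lemma 3.6** *Let $U\in R^E_+$ and $d$ be given, and suppose that $By^\circ=d$ for some $0\le y^\circ\le U$. A vector $y\ge-N^{-10}U$ with $By=d$ can be found in $N^{1+o(1)}$ time.*

**Proof:** See Appendix B. $\square$

**Proof of Theorem 2.1:** Run CONTRACT. Put $\underline x_e=N^{-7}\Delta(e)$ on free arcs and $\underline x_e=0$ on the others. By Lemma 3.3, $d^*(S)+\underline x(\mathrm{in}(S))\le0$ for every closed $S$. Thus $d^*-B\underline x$ is routable, and some $x^\circ\ge\underline x$ satisfies $Bx^\circ=d^*$.

By Lemma 3.2(i), whenever Step 3 is reached, $x^\circ_e\le\|[d^*]\|_1$ for every live arc $e$. For an arc that is never freed, the last visit gives $x^\circ_e=0$. For any other arc, the start of the phase in which it is freed gives $x^\circ_e\le N^3\Delta(e)=N^{10}\underline x_e$.

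Apply Lemma 3.6 with $d=d^*-B\underline x$ and $U=N^{10}\underline x$. Then $\underline x+y$ is nonnegative and meets $d^*$. Appendix C bounds the encoding lengths. $\square$

## 4 Augmenting-path Algorithm for Every $m$

We return to the network $G$. Let $f$ be an $m$-route arc-flow of value $\lambda$. Each arc has three *slacks*: $f_a$, $u_a-f_a$ and $\lambda-f_a$.

A *direction* is a vector $x\in R^A$, of arbitrary signs, that satisfies the conservation equations of an $s$-$t$ flow of value $m$. Along $(f+\delta x,\lambda+\delta)$, the three slacks change at the *rates* $x_a$, $-x_a$ and $1-x_a$. A direction is *feasible* if every zero slack has a nonnegative rate.

The $m$-paths of [9] are integral feasible directions. Algorithm AUG starts from zero and repeatedly moves along an $m$-path as far as the slacks permit. Our rule is to choose an integral feasible direction that minimizes
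$$\psi(x)=\sum_{a\in A}\big(|x_a|+\max\{x_a-1,0\}\big).$$
Each summand is convex, with breakpoints at $0$ and $1$. These are exactly the values at which a rate changes sign.

The proof uses duality as in the treatment of $m=2$ in [9]. It is related to the analyses of shortest augmenting paths [11] and steepest-descent augmentation [8].

**Proof of Theorem 1.3:** Minimizing $\psi$ over feasible directions is a minimum cost flow problem of value $m$ in the residual graph. Its costs are nonnegative, and its capacities are integral or infinite. Successive shortest paths find an integral optimum, or detect infeasibility, in $O(m(|A|+|V|\log|V|))$ time.

An optimum contains no residual cycle, so it splits into $m$ paths. Its cost is therefore an integer between $1$ and $2m|V|$. If $f$ is not optimal and $f^*$ is, then $(f^*-f)/(\lambda^*-\lambda)$ is a feasible direction. So the algorithm stops only at an optimum.

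Let $x^k$ be the direction of iteration $k$, and let $\rho_j(x)$ denote the rate of slack $j$. Linear programming duality gives a set $J$ of slacks that are zero at iteration $k$, and multipliers $y_j>0$, such that
$$\psi(x)\ge\psi(x^k)+\sum_{j\in J}y_j\rho_j(x)\qquad\text{for every direction }x. \tag{9}$$
Suppose the slacks in $J$ are zero at the start of an iteration $i\ge k$. Then (9) gives $\psi(x^i)\ge\psi(x^k)$. In case of equality their rates vanish, so they are still zero at the start of iteration $i+1$. Taking $i=k$ and then $i=k+1$ shows that the costs never decrease.

Now consider a run of iterations of equal cost starting at $k$. By the same argument, all its directions minimize $\psi$ on the affine space of directions with $\rho_j=0$ for all $j\in J$. No rate is positive for one of these directions and negative for another. Otherwise two of them would lie strictly on opposite sides of a breakpoint, and their midpoint would have smaller cost.

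Each augmentation drives a positive slack to zero, at a negative rate. That slack never has a positive rate during the run, so it stays zero until the run ends. A run therefore has at most $3|A|$ iterations, and there are at most $2m|V|$ runs.

For rational data, each augmentation multiplies a common denominator of the flow by at most $m+1$. Encoding lengths thus remain polynomial. $\square$

## 5 Conclusions

An optimal multiroute arc-flow can be found in strongly polynomial almost-linear time for any number of routes. The augmenting-path algorithm of [9] also has a strongly polynomial implementation for every $m$.

The first algorithm inherits large subpolynomial factors from its data structures, and we make no claim about its practical speed. Its bound does not include conversion to a path-flow, which takes a further $O(|A|^2)$ time by [10]. Our proof uses the integrality and small norm of $b$, and it does not cover arbitrary real $b$ in Theorem 2.1.

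## APPENDIX A

This appendix proves Theorem 2.3. Distances and walks ignore arc directions. We use the following result, with the radius rescaled and the integer $\gamma=N^{o(1)}$ enlarged if necessary.

**Theorem A.1** *(Chen et al. [5, Theorem 4.1]) Consider a constant-degree graph with $O(N)$ edges and polynomially bounded lengths, undergoing polynomially many edge insertions and deletions. For a given radius $R$, one can deterministically maintain an explicit forest, in $N\gamma$ initial time and $\gamma$ amortized time per update. Its vertices are copies of graph vertices, some of them marked, and:*

(i) *each forest edge is a copy of a graph edge or joins two copies of one vertex, and each vertex and edge has at most $\gamma$ copies;*

(ii) *for each vertex $v$, some tree contains marked copies of all vertices within distance $R$ of $v$;*

(iii) *marked vertices of the same tree are at tree distance at most $\gamma R$.*

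To apply this to $H$, replace each vertex by a path of auxiliary edges of length $N^{-6}$, and let one vertex of the path stand for it. Distances change by a factor of at most two, which we absorb in $\gamma$. Auxiliary edges are omitted when a forest path is read as a walk in $H$.

We maintain a forest for each power of two $R\in[N^{-4},2N^5]$, stored in dynamic trees [21]. For two vertices at distance $\delta$, we can then find in $N^{o(1)}$ time a forest path of length at most $2\gamma\delta$ joining them, by comparing the trees of their marked copies.

The next lemma applies the oblivious routing idea of Rozhoň et al. [20] to a set of terminals.

**Lemma A.2** *There is an integer $\gamma_1=N^{o(1)}$, $\gamma_1\ge2$, with the following property. Given $X\subseteq W$, one can compute in $|X|N^{o(1)}$ time forest paths with unit flows $\chi_j\in R^E$ and lengths $w_j>0$, and a matrix $P$ with at most $\gamma_1$ nonzeros in each column. For every zero-sum $d$ supported on $X$,*
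$$B\sum_j(Pd)_j\chi_j=d,\qquad\sum_jw_j|(Pd)_j|\le\gamma_1\mathrm{opt}(d). \tag{10}$$

**Proof:** For each radius $R$ and each tree, connect the vertices of $X$ marked in that tree by a star with edge lengths $\gamma R$. The resulting graph $J$ on $X$ has $|X|N^{o(1)}$ edges, and $\mathrm{dist}_H\le\mathrm{dist}_J\le4\gamma\,\mathrm{dist}_H$ on $X$.

Let $R_0<N^{-4}$ and $R_k\ge N^6$ be the ends of a sequence of $O(\log N)$ consecutive powers of two. By [3], for some $\omega=\log^{O(1)}N$, we can compute in near-linear time a cover of $J$ at each scale $i$ with these properties: every ball of radius $R_i$ lies in a cluster, clusters have diameter at most $\omega R_i$, and each vertex lies in at most $\omega$ clusters. Use singletons at scale $0$ and the single cluster $X$ at scale $k$. Choose a center in every cluster.

For $v\in X$, let $\pi_i(v)$ be the probability distribution on the clusters $C$ of scale $i$ proportional to
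$$\min\{R_i,\mathrm{dist}_J(v,X\setminus C)\}.$$
These weights are found by one shortest path computation in each cluster. They are 1-Lipschitz in $v$ and sum to at least $R_i$. Hence
$$\|\pi_i(v)-\pi_i(v')\|_1\le4\omega\,\mathrm{dist}_J(v,v')/R_i.$$

Create a row $j$ for each pair of intersecting clusters $C,C'$ of scales $i,i+1$ with distinct centers. Put $P_{jv}=\pi_i(v)_C\,\pi_{i+1}(v)_{C'}$. Let $\chi_j$ follow a forest path from the center of $C$ to that of $C'$, of length $w_j\le6\gamma\omega R_i$.

By telescoping, $\sum_jP_{jv}\chi_j$ sends one unit from $v$ to the center at scale $k$. This proves the equation in (10).

The $1$-distance between two product distributions is at most the sum of the distances between their factors. Therefore
$$\sum_jw_j|P_{jv}-P_{jv'}|\le36k\gamma\omega^2\,\mathrm{dist}_J(v,v').$$
Decomposing a cheapest flow for $d$ into paths proves the inequality in (10). Each column has at most $k\omega^2$ nonzeros. $\square$

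We will set aside a few dominant rows, so that the cost of the others remains justified after several updates. The idea is related to sparse approximation of transportation distances [13] and to the peeling of coresets [1].

**Lemma A.3** *Given $n$ vectors $a_j\in R^2$ and an integer $k\ge0$, one can remove at most $2k$ of them in $O(n\log^2(2n))$ time so that, for all $\alpha\in R^2$ and all index sets $Y$ with $|Y|\le k$,*
$$\sum_{j\text{ kept}}|a_j\cdot\alpha|\le2\sum_{j\notin Y}|a_j\cdot\alpha|.$$

**Proof:** Repeat the following $k$ times. Remove a longest remaining vector $a$, and then a remaining vector $a'$ that maximizes $|\det(a,a')|$. Sorting and a dynamic convex hull [19] give the time bound. If the vectors run out, the inequality is trivial.

For each removed pair, every kept vector can be written as $\xi a+\xi'a'$ with $|\xi'|\le1$. Since $a$ was longest, we may also take $|\xi|\le2$. Thus
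$$|a_j\cdot\alpha|\le2(|a\cdot\alpha|+|a'\cdot\alpha|)$$
for every kept $j$. If $Y$ contains $q$ kept indices, at least $q$ removed pairs are disjoint from $Y$. Charge these indices to distinct such pairs. $\square$

**Proof of Theorem 2.3:** Put
$$L=\Big\lceil\sqrt{\log N/\log\gamma_1}\,\Big\rceil,\qquad K=\lceil N^{1/L}\rceil,\qquad\Gamma=(13\gamma_1)^{L+1}.$$
Then $K,\Gamma=N^{o(1)}$ and $N\le K^L\le N^{1+o(1)}$.

*Levels.* We maintain $Z=Z_0+\dots+Z_L$ and the explicit sparse matrices
$$D_i=D-\sum_{j>i}BZ_j.$$
UPDATE$(e)$ sets row $e$ of every $Z_i$ to zero and updates the forests. Before any rebuilding, an operation therefore changes the matrices $D_i$ only at two vertices: the ends of $e$, or the two rows of a transfer. We say that it *touches* these vertices.

After operation number $n$, and at the start with $n=0$, we rebuild every level $i$ for which $K^i$ divides $n$, in decreasing order of $i$. The period between two rebuilds of a level is an *epoch* of that level.

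To rebuild level $i$, apply Lemma A.2 to the set $X$ of nonzero rows of $D_i$. Then apply Lemma A.3 to the vectors $a_j=w_j(PD_i)_j$, with $k_i=2\gamma_1(K^i-1)$. Set
$$Z_i=\sum_{j\text{ kept}}\chi_j(PD_i)_j,\qquad F_i(\alpha)=\sum_{j\text{ kept}}|a_j\cdot\alpha|.$$
Level $0$ is rebuilt after every operation and removes nothing, so $BZ=D$.

Just after level $i\ge1$ is rebuilt, $D_{i-1}$ is supported on the ends of the removed paths. During the epoch, at most $2K^i$ more vertices are touched. Thus $D_{i-1}$ always has $O(\gamma_1K^i)$ nonzero rows when it is used. Rebuilding any level $i$ therefore takes $K^{i+1}N^{o(1)}$ time, which is $N^{o(1)}$ amortized time per operation.

*The function $\nu$.* At a rebuild, find $\mu_i$ minimizing $F_i(1,\mu)$ by a weighted median computation. Let
$$\nu_i(\alpha)=F_i(1,\mu_i)\,|\alpha_1|+F_i(0,1)\,|\alpha_2-\mu_i\alpha_1|,\qquad\nu=\sum_i\nu_i.$$
The triangle inequality gives $F_i\le\nu_i$. The first term of $\nu_i(\alpha)$ is at most $F_i(\alpha)$, by the choice of $\mu_i$. The second is then at most $2F_i(\alpha)$, by the triangle inequality. Since the rows of updated arcs are set to zero, throughout the epoch
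$$\mathrm{cost}(Z_i\alpha)\le F_i(\alpha)\le\nu_i(\alpha)\le3F_i(\alpha). \tag{11}$$

*Approximation.* We claim that, between operations,
$$F_i(\alpha)\le4\gamma_1\mathrm{opt}(D_i\alpha), \tag{12}$$
where the right side uses the current lengths and the current $D_i$.

Let $d$ be the value of $D_i\alpha$ at the last rebuild of level $i$, and call the lengths at that time *old*. We may assume $X\neq\emptyset$. Let $Q$ be the set of vertices touched since then, so $|Q|\le2(K^i-1)$. No higher level has been rebuilt in the meantime.

Take a cheapest flow for the current $D_i\alpha$, and set it to zero on the arcs updated during the epoch. The result $z$ has old cost at most $\mathrm{opt}(D_i\alpha)$, and $Bz$ agrees with $d$ outside $Q$. Decompose $z$ into cycles and paths, with the ends of the paths in $X\cup Q$. Discard the cycles and the paths with both ends in $Q$.

For $q\in Q$, let $\bar q$ be a vertex of $X$ nearest to $q$ in the old lengths. If a remaining path has an end $q\in Q$, extend it to $\bar q$. Its other end lies in $X$, so this at most doubles its length. We obtain a zero-sum vector $d'$ supported on $X$, whose optimal cost in the old lengths is at most $2\,\mathrm{opt}(D_i\alpha)$. It agrees with $d$ outside $\{\bar q:q\in Q\}$.

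Hence $Pd$ and $Pd'$ differ on a set $Y$ of at most $\gamma_1|Q|\le k_i$ rows. Lemma A.3 and (10) give
$$F_i(\alpha)\le2\sum_{j\notin Y}w_j|(Pd')_j|\le4\gamma_1\mathrm{opt}(D_i\alpha),$$
which is (12).

Combining (11), (12) and the definition of $D_i$, we get
$$\nu_i(\alpha)\le12\gamma_1\Big(\mathrm{opt}(D\alpha)+\sum_{j>i}\nu_j(\alpha)\Big).$$
Downward induction on $i$ proves (5).

*Storing the flow.* For each epoch $\tau$, keep the sum $\Sigma_\tau\in R^2$ of the vectors pushed during it. A push changes only the $L+1$ current sums.

Each forest edge stores its flow as a formal expression. This is a constant plus, for each level, at most one term $\zeta\cdot\Sigma_\tau$ with $\zeta\in R^2$. Before two expressions are added, the terms of finished epochs are evaluated and moved into the constant. An addition thus takes $O(L)$ time.

A rebuild that starts epoch $\tau$ adds the expression $(PD_i)_j\cdot\Sigma_\tau$ along each kept path, with signs given by the direction of traversal. This is one dynamic tree operation per path. Path sums give $w_j$ and $g\cdot\chi_j$, and hence the form $g\cdot Z_i\alpha$.

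When a copy of an arc leaves a forest, its expression is added to a separate record for that arc. Each arc has at most $\gamma_2=O(\gamma\log N)$ *places*, namely its copies and its record. UPDATE$(e)$ sums the expressions in the places of $e$. This gives the flow on $e$ and row $e$ of each $Z_i$, from which the matrices $D_i$ and the forms $g\cdot Z_i\alpha$ are corrected. It then clears these places and writes the flow into the record as a constant.

*Flags.* At a rebuild of level $i$, define for each kept row
$$\theta_j=\frac{|a_j\cdot(1,\mu_i)|}{F_i(1,\mu_i)}+\frac{|a_j\cdot(0,1)|}{F_i(0,1)},$$
with $0/0=0$. Then $\sum_j\theta_j\le2$ and $|a_j\cdot\alpha|\le\theta_j\nu_i(\alpha)$. The epoch contains at most $K^i$ pushes. So the total absolute amount sent along path $j$ during it is at most $K^i\sigma\theta_j/w_j$. At the rebuild, add this amount in advance as a *charge* to each edge of the path.

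Charges move to the record when a copy disappears, and UPDATE$(e)$ clears all charges of $e$. Flag $e$ when the charge in one of its places reaches $\varepsilon/(\gamma_2\ell_e)$. Such places are found by path-minimum queries on the unused allowances. A place that has been found is ignored until the next update of its arc.

Pushes occur only when no arc is flagged, and then the total charge of each arc $e$ is below $\varepsilon/\ell_e$. This charge covers all flow sent through $e$ since its last update, including the current push, because that update set row $e$ of every $Z_i$ to zero. So no drift exceeds $\varepsilon$.

Weight each charge by the length of its arc. A rebuild of level $i$ creates weighted charge at most $2K^i\sigma$. The initialization and the first $n$ operations therefore create at most $2(L+1)(n+K^L)\sigma$. Each update of a flagged arc clears at least $\varepsilon/\gamma_2$. With
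$$\sigma=\frac{\varepsilon}{4(L+1)\gamma_2},$$
there are at most $(n+K^L)/2$ such updates. $\square$

## APPENDIX B

**Proof of Lemma 3.6:** Delete the arcs with $U_e=0$. Start with $y=0$ and $\rho=2\sum_eU_e$. Call an arc *large* if $U_e>N^{13}\rho$, *small* if $U_e<N^{-3}\rho$, and *middle* otherwise. Let $r=d-By$. We decrease $\rho$ while maintaining
$$0\le y\le U,\qquad y=0\text{ on small arcs},\qquad\sum_C|r(C)|\le\rho,$$
where $C$ ranges over the connected components of the large arcs. We work in the graph with these components contracted.

Suppose there are middle arcs, and put $q=N^{-3}\rho$. The flow $y^\circ-y$ meets $r$. Removing its cycles gives a flow $z$ that meets $r$ in the contracted graph, with $|z_e|\le\rho$ and $0\le y+z\le U$. Round $z$ toward zero to multiples of $q$. The rounded flow vanishes on small arcs and leaves a total imbalance of at most $2Nq$.

A *round* computes a comparable flow. It rounds $r(C)$ to a multiple of $q$ at the components incident with middle arcs. It then minimizes the total imbalance over all flows $z$ on middle arcs that are multiples of $q$ and satisfy the bounds above. This is a maximum flow problem with integer capacities $O(N^3)$. By [4], it takes $N^{o(1)}$ deterministic time per middle arc.

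Rounding $r$ changes the imbalance of any flow by at most $Nq$. The computed flow therefore has true imbalance at most $4Nq\le\rho/2$. Add it to $y$ and halve $\rho$.

Suppose instead that there are small arcs but no middle arcs. Then $y^\circ-y$ meets $r$ in the contracted graph using only small arcs. We may therefore reduce $\rho$ to $2N\max\{U_e:e\text{ small}\}$. This creates a middle arc and no new large arc.

Every arc is middle in $O(\log N)$ rounds. With the arcs sorted by $U_e$, the process takes $N^{1+o(1)}$ time. It ends when all arcs are large, and then $r$ sums to zero on every connected component. Route $r$ along a spanning forest of maximum weight with respect to $U$, and add this flow to $y$. Now $By=d$.

It remains to bound this correction on a forest arc $e$. Its magnitude is $|r(S)|$, where $S$ is one side of the fundamental cut of $e$. Consider the last round in which $e$ was not large, and let $\rho$ be its parameter, so that $\rho<2N^{-13}U_e$. Every arc crossing $S$ has weight at most $U_e$, so none was large in that round. Hence $|r(S)|\le\rho$ at its start.

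That round and all later ones change each arc by at most $2\rho$ in total. The correction is therefore at most
$$3N\rho\le6N^{-12}U_e\le N^{-10}U_e.\qquad\square$$

## APPENDIX C

**Encoding lengths in Theorem 2.1:** Let $c$ be rational. The numbers $c(C)$, $\lambda_C$, $\hat\lambda$ and $\Delta$ are obtained from subset sums of the input by a constant number of operations. They have polynomial length. The cited graph algorithms receive only numbers of $O(\log N)$ bits. Every rounding selects one of polynomially many values and is done by binary search, so no floor operation is needed.

The entries of $D$ are multiples of $N^{-12}$. Each probability in Lemma A.2 is a ratio of integers bounded by some fixed $M=N^{O(1)}$. Passing from one level to the next uses only multiplication by $P$ and integer linear combinations. Hence all entries of all $D_i$ and $Z_i$ have the common denominator $N^{12}(M!)^{2(L+1)}$, which has polynomial length. Their magnitudes are polynomially bounded, by (4), (5) and (11).

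The coefficients of $\nu$, the individual charges and the pushed vectors are computed from these entries by a constant number of layers of products, quotients and sums of polynomially many terms. Stored flows and accumulated charges are sums of polynomially many such numbers or their pairwise products. They affect later routings only through comparisons and rounded lengths, so their encoding lengths do not compound.

Finally, each $\rho$ in Appendix B is $2\sum_eU_e$ or some $2NU_e$, halved at most $O(N\log N)$ times. Each flow increment there is a polynomially bounded integer multiple of $N^{-3}\rho$, and the final correction uses only additions and subtractions. All numbers therefore have polynomial encoding length. $\square$
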